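\documentclass[11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{counterexample}{Counterexample}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Fairness with indivisible payoffs:\\ the rounded Diversity Owen, Owen and Shapley values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \baselineskip 17pt

\begin{abstract}
B\'eal et al. (Int J Game Theory 54, 2025) and He et al. (2025) characterize the Diversity Owen value by fairness axioms. However, these axioms cannot be met when payoffs are whole units, such as seats. We study integer games with integer payoffs and players drawn from an infinite set. We show that if fairness is required only up to one unit, and the other axioms are kept, then the possible payoff vectors are exactly the two-stage largest remainder roundings of the Diversity Owen value. Neither additivity nor closeness to any value is assumed, and a tolerance of two units does not suffice. We also obtain an ordinal characterization on the class of all integer TU-games: efficiency, dummy player out, and the requirement that a change in which two players are symmetric never makes one gain while the other loses single out the largest remainder roundings of the Shapley value. Imposed within and between named components, the same requirement yields the rounded Owen value. In each case the payoffs are determined up to ties.

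\bigskip
\noindent {\bf Keywords}: Diversity Owen value; Shapley value; Indivisible payoffs; Fairness; Axiomatization

\medskip
\noindent {\bf AMS subject classification:} 91A12, 91B32

\noindent {\bf JEL classification:} C71, D63
\end{abstract}

\section{Introduction, definitions and notation}

The fairness axiom of \cite{brink} replaces additivity in the characterization of the Shapley value. \cite{beal_a} use it to characterize the Diversity Owen value, and \cite{he} repair their proof. Diversity constraints are typical of committees and assemblies, where the thing to be shared is often a number of seats. For such indivisible payoffs, additivity and symmetry are not available as a foundation \citep{czarnecki}. In this note we show that fairness is. Suitably relaxed, it determines both the value and the way in which the value is rounded.

Players are drawn from an infinite set $U$. A TU-game $(N,v)$ consists of a nonempty finite set $N\subseteq U$ and a function $v:2^N\to\R$ with $v(\emptyset)=0$. The unanimity game $u_T$ has worth $1$ on the supersets of $T\neq\emptyset$ and $0$ elsewhere. The coefficients of $v$ in the basis $(u_T)$ are its dividends. A game is {\em integer} if its worths, or equivalently its dividends, are integers. It is {\em positive} if its dividends are nonnegative. Player $i$ is a {\em dummy} if $v(S\cup i)=v(S)+v(\{i\})$ for all $S\subseteq N\setminus i$, and is {\em null} if in addition $v(\{i\})=0$. Players $i,j$ are {\em symmetric} if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$. For a vector $y$ we write $y(S)=\sum_{i\in S}y_i$.

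A coalition structure $\B=(B_k)_{k\in M}$ is a partition of $N$ into $m=|M|$ components. Components are {\em named}: $M$ is a finite set of positive integers, a component keeps its name when a player is deleted, and an emptied component is dropped. Two components are symmetric in $v$ if they are symmetric in the quotient game $R\mapsto v(\bigcup_{k\in R}B_k)$ on $M$. The Owen value $Ow$ \citep{owen} is the linear value that splits the unit of $u_T$ equally among the components meeting $T$, and splits the share of $B_k$ equally within $T\cap B_k$. For $m=1$ it is the Shapley value $Sh$ \citep{shapley}.

In a game with diversity constraints $(N,v,\B,d)$ \citep{beal_b}, the components are called communities and have quotas $d_k\in\{1,\dots,|B_k|\}$. A coalition $S$ is {\em diverse} if $|S\cap B_k|\ge d_k$ for all $k$. The game $v^d$ agrees with $v$ on diverse coalitions and vanishes on the others, and $v$ is {\em diverse} if $v=v^d$. The diverse games are thus the combinations of the games $u_T$ with $T$ diverse. A member of $B_k$ is {\em out} if $|B_k|>d_k$. The {\bf Diversity Owen value} is
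\[
DOw(N,v,\B,d)=Ow(N,v^d,\B).
\]
It gives $v(N)/m$ to every community.

A {\em rule} $f$ assigns a vector in $\Z^N$ to each game in a class of integer games. When $N$, $\B$ and $d$ are fixed we write $f(v)$, and we put $F_k(v)=\sum_{i\in B_k}f_i(v)$. In the axioms below, $v$ and $w$ are games in the class with the same $N$, $\B$ and $d$.

\textbf{Efficiency (E).} $\sum_{i\in N}f_i(v)=v(N)$.

\textbf{Null Player Out for Preserving-Diversity Games (NPOPD).} Deleting a null player who is out from a diverse game leaves the other payoffs unchanged.

\textbf{Independence from Non-Diverse Coalitions (INDC).} If $v^d=w^d$, then $f(v)=f(w)$.

\textbf{Fairness within Component up to one unit (FwC1).} If $i,j\in B_p$ are symmetric in $v-w$, then
\[
\big|\big(f_i(v)-f_i(w)\big)-\big(f_j(v)-f_j(w)\big)\big|\le 1 .
\]

\textbf{Fairness through Diversity up to one unit (FD1).} For all $p,q\in M$,
\[
\big|\big(F_p(v)-F_p(w)\big)-\big(F_q(v)-F_q(w)\big)\big|\le 1 .
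\]

With $0$ in place of $1$, the last two axioms are the fairness axioms \textbf{FwC} and \textbf{FD} of the following known result.

\begin{theorem}[\citealp{beal_a,he}]\label{known}
For real games and real payoffs, $DOw$ is the only value satisfying {\bf E}, {\bf FwC}, {\bf FD}, {\bf INDC} and {\bf NPOPD}.
\end{theorem}

No integer-valued rule satisfies these axioms. To say what replaces them, call $y\in\Z^I$ a {\em rounding} of $q\in\R^I$ if
\begin{equation}\label{round}
(y_i-q_i)-(y_j-q_j)\le 1\quad\text{for all } i,j\in I .
\end{equation}
Among the integer vectors with a given sum, the roundings are those nearest to $q$ in Euclidean distance (see the proof of Lemma \ref{priority}). When $y(I)=q(I)$, they are the outcomes of Hamilton's largest remainder method: round every coordinate down, and give the spare units to the largest fractional parts. A {\em two-stage rounding} of $q\in\R^N$ is a vector $y\in\Z^N$ with $y(N)=q(N)$ such that $(y(B_k))_{k\in M}$ is a rounding of $(q(B_k))_{k\in M}$, and $y|_{B_k}$ is a rounding of $q|_{B_k}$ for every $k$.

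Fix $M$ and $d$. A class of diverse integer games is {\em rich} if it contains all the positive ones and is closed under adding a null player to a community and under deleting a null player who is out. The class of all diverse integer games is rich. So are its subclasses of monotone, superadditive, convex and positive games.

\begin{theorem}\label{main1}
Consider a rich class of diverse integer games. If a rule satisfies {\bf E}, {\bf FwC1}, {\bf FD1} and {\bf NPOPD}, then its payoff vector in every game is a two-stage rounding of $DOw$. Conversely, every two-stage rounding of $DOw$ in a given game is the payoff vector of some rule satisfying these axioms. The same holds on the class of all integer games with diversity constraints when {\bf INDC} is added.
\end{theorem}

For one community with quota $1$, this is a characterization of the rounded Shapley value on any rich class of integer TU-games.

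Our second result concerns games $(N,v,\B)$ without quotas. Its axioms contain no tolerance, and they never compare the size of one player's gain with that of another.

\textbf{Dummy Player Out (DPO).} If $|N|\ge2$, deleting a dummy leaves the other payoffs unchanged.

\textbf{Solidarity within Components (SwC).} If $i,j\in B_p$ are symmetric in $v-w$, then it is not the case that $f_i(v)>f_i(w)$ and $f_j(v)<f_j(w)$.

\textbf{Solidarity between Components (SbC).} If $B_p,B_q$ are symmetric in $v-w$, then it is not the case that $F_p(v)>F_p(w)$ and $F_q(v)<F_q(w)$.

\begin{theorem}\label{main2}
Consider the class of all integer games with a coalition structure of named components. If a rule satisfies {\bf E}, {\bf DPO}, {\bf SwC} and {\bf SbC}, then its payoff vector in every game is a two-stage rounding of $Ow$. Conversely, every two-stage rounding of $Ow$ in a given game is the payoff vector of some rule satisfying these axioms.
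\end{theorem}

Both theorems determine the payoffs up to ties. We do not classify the admissible ways of breaking ties. The proof of Theorem \ref{main2} uses games with negative worths, and we do not know whether that theorem holds on the monotone games alone.

The closest earlier work on indivisible payoffs is \cite{czarnecki}. They take the Shapley value as given and construct a rounding of it that lies in the core of convex integer games. We know of no earlier result that derives an integer-valued Shapley or Owen value from axioms that do not mention the value. Corollary \ref{core} shows that their aim and ours are incompatible from five players on. For real payoffs, fairness characterizations of the Shapley and Owen values are studied by \cite{brink}, \cite{casajus10,casajus11} and \cite{hu}. \cite{yokote} only ask the two payoff changes to have the same sign, but no efficient integer rule can do that when $u_N$ is added to a game with $|N|\geq 2$. Weak sign conditions appear in \cite{casajus19}. Our solidarity axioms have the form of the population monotonicity of \cite{balinski}, which compares ratios of populations and leads to divisor methods. The relaxation ``up to one'' is borrowed from fair division \citep{budish}, and null player out is due to \cite{derks}.

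The proofs use two devices of \cite{he}: adding outside null players, and exchanging two players in a dividend. Their induction on the number of dividends would lose a unit at every step. We replace it by the limit argument of \cite{hyers}, applied to integer thresholds.

\section{On Theorem \ref{main1}}

We first point out that one unit is the only tolerance for which the theorem can hold. Both counterexamples have one community with quota $1$.

\begin{counterexample}
No rule satisfies the axioms with tolerance zero. Indeed, {\bf E} and {\bf NPOPD} give zero payoffs in the zero game with $|N|\ge2$. Then {\bf FwC} and {\bf E} give $1/|N|$ to every player in $u_N$.
\end{counterexample}

\begin{counterexample}
Tolerance two allows other rules. Give each player $\lfloor Sh_i\rfloor$. Give the spare units to the players with the largest nonzero fractional parts, after adding $2/5$ to the fractional part of player $1$ if it is nonzero, and break ties by a fixed order. This rule satisfies {\bf E} and {\bf NPOPD}. Any two errors $f_i-Sh_i$ and $f_j-Sh_j$ differ by at most $7/5$, so the integer bounded in {\bf FwC1} is at most $2$. In $u_{\{1,2,3\}}+u_{\{4,5\}}$ player $1$ receives a unit, whereas the only efficient rounding of $Sh$ gives the two units to players $4$ and $5$.
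\end{counterexample}

\subsection{Existence}

\begin{lemma}\label{priority}
Let $I$ be a finite linearly ordered set, $q\in\R^I$ and $s\in\Z$.
\begin{enumerate}
\item[(a)] There is a unique rounding $y$ of $q$ with $y(I)=s$ such that equality in \eqref{round} occurs only if $i$ precedes $j$. Every rounding of $q$ arises in this way for some $s$ and some order.
\item[(b)] Given $q_i-q_j$ and the order of $i$ and $j$, the difference $y_i-y_j$ in (a) is one of two consecutive integers, whatever $s$ and the other data are.
\item[(c)] If $y$ is a rounding of $q$ and $|y(I)-q(I)|<1$, then $|y_i-q_i|<1$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $g=y-q$. Among the integer vectors with sum $s$ that minimize $\sum_i g_i^2$, take the lexicographically largest. Moving a unit from $i$ to $j$ changes $\sum_i g_i^2$ by $2-2(g_i-g_j)$, so this vector has the stated property. Suppose that $y'\ne y$ has it too, and choose $i,j$ with $y_i>y'_i$ and $y_j<y'_j$. Then $(g_i-g_j)+(g'_j-g'_i)\ge2$. Both terms equal $1$, so each of $i,j$ precedes the other, which is absurd. For the last claim, order $I$ by decreasing $g_i$.

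(b) If $i$ precedes $j$, then $y_i-y_j\in(q_i-q_j-1,\;q_i-q_j+1]$.

(c) If $g_i\ge1$, then all coordinates of $g$ are nonnegative and $g(I)\ge1$. The case $g_i\le-1$ is symmetric.
\end{proof}

Fix linear orders on $U$ and on the names of components. The {\em priority rule} applies Lemma \ref{priority}(a) first to the component totals of $Ow$, with sum $v(N)$. It then applies it to $Ow$ inside each component, with the sum just obtained. For a game with diversity constraints, the rule is applied to $v^d$.

\begin{lemma}\label{exist}
The priority rule satisfies the axioms of Theorems \ref{main1} and \ref{main2} on the respective classes. Every two-stage rounding in a given game is its outcome for suitable orders.
\end{lemma}

\begin{proof}
{\bf E} and {\bf INDC} are clear. If two members of a component, or two components, are symmetric in $v-w$, then the difference of their Owen payoffs is the same in $v$ and in $w$. By Lemma \ref{priority}(b), their payoff changes differ by at most one, and so cannot have opposite signs. This gives {\bf SwC} and {\bf SbC}. It also gives {\bf FwC1} and {\bf FD1}, because members of a community who are symmetric in $v-w$ are symmetric in $v^d-w^d$, and $DOw$ gives all communities the same total.

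The Owen payoff of a dummy $i$ is the integer $v(\{i\})$. Applying Lemma \ref{priority}(c) at both stages shows that $i$ receives exactly this amount. If $i$ is deleted together with this amount, the errors of the remaining players and components do not change. The uniqueness in Lemma \ref{priority}(a) now gives {\bf DPO} and {\bf NPOPD}. The last assertion follows from Lemma \ref{priority}(a).
\end{proof}

\subsection{Two lemmas}

The lemmas of this subsection serve both theorems. Fix $N$ and $\B$. A {\em layer} $I$ is either one component $B_p$ or the set $M$ of all components, and we call its elements {\em agents}. Put $N_i=\{i\}$ in the first case and $N_i=B_i$ in the second. Let $V$ be the group of all integer games on $N$. For a layer $B_p$ we also allow $V$ to be the group of diverse integer games. In each case the unanimity games in $V$ form a basis of $V$.

Let $K_{ij}$ be the subgroup of games in which agents $i$ and $j$ are symmetric, and write $v\equiv_{ij}w$ if $v-w\in K_{ij}$. Put
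\[
\sigma(T)=\{i\in I: T\cap N_i\ne\emptyset\},\qquad \psi_i(v)=\sum_{l\in N_i}Ow_l(N,v,\B).
\]
The map $\psi$ is additive, and $\psi(u_T)$ is constant on $\sigma(T)$ and zero elsewhere.

\begin{lemma}\label{exchange}
Let $i,j,k$ be distinct agents.
\begin{enumerate}
\item[(a)] For all $v,w\in V$ there is $z\in V$ with $z\equiv_{ij}v$ and $z\equiv_{jk}w$.
\item[(b)] For every $v\in V$ there is $z\equiv_{ij}v$ in which all players of $N_i$ are null.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) says that $V=K_{ij}+K_{jk}$, so both parts can be checked on a basis game $u_T$. If $\sigma(T)$ contains both or neither of $i,j$, then $u_T\in K_{ij}$. Otherwise let $T'$ be obtained from $T$ by removing the players of the one agent and inserting those of the other. Then $u_{T'}\in V$ and $u_T\equiv_{ij}-u_{T'}$. One of $\sigma(T),\sigma(T')$ contains both or neither of $j,k$, which gives (a). One of them omits $i$, which gives (b).
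\end{proof}

Let $f$ be defined on a set $\D\subseteq V$ that contains the positive games of $V$, and put $x_i(v)=\sum_{l\in N_i}f_l(v)$. We say that $f$ is {\em normal} on the layer if, for all $v\in\D$,
\begin{enumerate}
\item[(N1)] $x_i(v)=0$ whenever all players of $N_i$ are null in $v$;
\item[(N2)] $\big|\sum_{i\in I}x_i(v)-\sum_{i\in I}\psi_i(v)\big|<1$.
\end{enumerate}
A system of {\em thresholds} for $f$ is a family of maps $t_{ij}^{ab}:V\to\Z$, indexed by agents $i\ne j$ and integers $a,b$, such that
\begin{enumerate}
\item[(T1)] $t_{ij}^{ab}(v)=t_{ij}^{ab}(w)$ whenever $v\equiv_{ij}w$;
\item[(T2)] $t_{ij}^{ab}+t_{ji}^{ba}=1$, and $t_{ij}^{ab}+t_{jk}^{bc}+t_{ki}^{ca}\in\{1,2\}$ for distinct $i,j,k$;
\item[(T3)] $t_{ij}^{ab}(0)\le1$;
\item[(T4)] $t_{ij}^{ab}(v)\ge a-b+1$ whenever $v\in\D$, $x_i(v)\ge a$ and $x_j(v)<b$.
\end{enumerate}
The relations (T2) are those satisfied by the coordinates of an alcove \citep{shi}. The next lemma shows that thresholds must follow the Owen value.

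\begin{lemma}\label{key}
Let $|I|\ge3$, and let $f$ be normal on $I$ and have thresholds. Then there are real numbers $\lambda_{ij}^{ab}$ such that, for distinct $i,j,k$,
\begin{equation}\label{lam}
\lambda_{ij}^{ab}+\lambda_{ji}^{ba}\le0,\qquad \lambda_{ij}^{ab}+\lambda_{jk}^{bc}\le\lambda_{ik}^{ac},
\end{equation}
and
\begin{equation}\label{test}
\lambda_{ij}^{ab}\ge\big(a-\psi_i(v)\big)-\big(b-\psi_j(v)\big)\quad\text{whenever } v\in\D,\ x_i(v)\ge a,\ x_j(v)<b .
\end{equation}
If the thresholds do not depend on $a,b$, neither do these numbers.
\end{lemma}

\begin{proof}
{\bf Step 1.} {\em Each threshold is almost additive.} Write $t=t_{ij}^{ab}$, $t'=t_{ik}^{ac}$ and $t''=t_{jk}^{bc}$, where $k$ is a third agent. By (T2),
\begin{equation}\label{tri}
t+t''-t'\in\{0,1\}.
\end{equation}
Let $h\in V$. By Lemma \ref{exchange}(a) there is $h'\in K_{jk}$ with $h'\equiv_{ij}h$. Given $v,w\in V$, there is also $z$ with $z\equiv_{ij}v$ and $z\equiv_{ik}w$. Compare \eqref{tri} at $z+h'$ and at $z$. The term $t''$ cancels, and (T1) gives
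\begin{equation}\label{incr}
\big|\big(t(v+h)-t(v)\big)-\big(t'(w+h')-t'(w)\big)\big|\le1\quad\text{for all } v,w\in V.
\end{equation}
Using \eqref{incr} at $v$ and at $0$, with the same $w$, we obtain
\[
|t(v+h)-t(v)-t(h)+t(0)|\le2\quad\text{for all } v,h\in V .
\]
With $h=v$, this shows that $2^{-n}\big(t(2^nv)-t(0)\big)$ converges to a limit $\rho(v)$ within $2$ of $t(v)-t(0)$. Applying the inequality to $2^nv$ and $2^nh$ shows that $\rho$ is additive. By (T1), $\rho$ vanishes on $K_{ij}$.

Define $\rho'$ and $\rho''$ in the same way from $t'$ and $t''$. Then \eqref{tri} gives $\rho+\rho''=\rho'$, and hence $\rho(h)=\rho(h')=\rho'(h')$. Since $\rho'$ does not involve $b$, the map $\rho$ does not depend on $b$. By the first part of (T2), it does not depend on $a$ either. We denote it by $\rho_{ij}$, and note that $\rho_{ji}=-\rho_{ij}$.

Now average \eqref{incr} over $w=0,h',\dots,(n-1)h'$. The terms in $t'$ telescope, and letting $n\to\infty$ gives $|t(v+h)-t(v)-\rho_{ij}(h)|\le1$. Thus, with $e_{ij}^{ab}=t_{ij}^{ab}-\rho_{ij}$,
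\begin{equation}\label{osc}
|e_{ij}^{ab}(v)-e_{ij}^{ab}(w)|\le1\quad\text{for all } v,w\in V .
\end{equation}

{\bf Step 2.} {\em We have $\rho_{ij}=\psi_i-\psi_j$.} By (T3) and \eqref{osc}, $e_{ij}^{ab}\le2$. For $v\in\D$, apply (T4) with $a=x_i(v)$ and $b=x_j(v)+1$. This gives $x_i(v)-x_j(v)\le\rho_{ij}(v)+2$. Exchanging $i$ and $j$, we get
\begin{equation}\label{near}
|x_i(v)-x_j(v)-\rho_{ij}(v)|\le2 .
\end{equation}
Take a basis game $u_T$ and a positive integer $n$. In $nu_T$, the agents outside $\sigma(T)$ receive $0$ by (N1). The agents in $\sigma(T)$ are symmetric, so their payoffs differ by at most $2$. By (N2), it follows that $x_i(nu_T)/n\to\psi_i(u_T)$ for every $i$. Then \eqref{near} gives $\rho_{ij}(u_T)=\psi_i(u_T)-\psi_j(u_T)$, and additivity extends this to $V$.

{\bf Step 3.} Put $\lambda_{ij}^{ab}=\sup_V e_{ij}^{ab}-1$. Then \eqref{test} follows from (T4) and Step 2. By (T2) and \eqref{osc},
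\[
e_{ij}^{ab}(v)+e_{ji}^{ba}(w)=1+e_{ij}^{ab}(v)-e_{ij}^{ab}(w)\le2 ,
\]
which gives the first inequality in \eqref{lam}. For the second, given $v,w\in V$, choose $z$ as in Lemma \ref{exchange}(a). By \eqref{tri},
\[
e_{ij}^{ab}(v)+e_{jk}^{bc}(w)=e_{ij}^{ab}(z)+e_{jk}^{bc}(z)\le e_{ik}^{ac}(z)+1\le\lambda_{ik}^{ac}+2 .
\]
Taking suprema completes the proof.
\end{proof}

\subsection{A modification for a fixed player set}

\cite{he} show that \textbf{NPOPD} in Theorem \ref{known} can be replaced by the following axiom, which does not vary the player set.

\textbf{Null Player for Diverse Games (ND).} A null player of a diverse game receives $0$.

With indivisible payoffs, this replacement leaves room for small constant advantages for some players.

\begin{theorem}\label{fixed}
Fix $N$, $\B$ and $d$, and let $\D$ be a set of diverse integer games that contains the positive ones. Let $f$ be a rule on $\D$ satisfying {\bf E}, {\bf FwC1}, {\bf FD1} and {\bf ND}. Then any two community totals differ by at most one. Moreover, for each community $B_p$ with $|B_p|\ge3$ there is $\theta\in\R^{B_p}$ such that
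\[
f(v)|_{B_p}\ \text{ is a rounding of }\ DOw(v)|_{B_p}+\theta\quad\text{for every } v\in\D .
\]
If $d_p\le|B_p|/2$, then $|\theta_i-\theta_j|\le4/|B_p|$ for all $i,j\in B_p$.
\end{theorem}

\begin{proof}
By {\bf ND}, $f(0)=0$. Hence {\bf FD1} gives $|F_p(v)-F_q(v)|\le1$, and {\bf E} gives
\begin{equation}\label{total}
|F_p(v)-v(N)/m|<1 .
\end{equation}
Take the layer $I=B_p$, with $n=|I|\ge3$ and $V$ the group of diverse integer games. By {\bf ND} and \eqref{total}, $f$ is normal on $I$.

We first construct thresholds. For $v\in V$, put
\[
t_{ij}(v)=\max\{x_i(w)-x_j(w): w\in\D,\ w\equiv_{ij}v\}.
\]
By {\bf FwC1}, the set on the right consists of at most two consecutive integers. To see that it is nonempty, let $z$ be the sum of the games $u_T$ with $T$ diverse. All members of $B_p$ are symmetric in $z$ and in $u_N$. Adding a large multiple of $z$ and suitable multiples of $u_N$ to $v$, we obtain positive games $w_0,\dots,w_n$ with $w_s(N)=m(s_0+s)$ for some integer $s_0$. They satisfy $w_s\equiv_{ij}v$ for all $i,j\in I$. By \eqref{total}, $F_p(w_s)=s_0+s$.

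The coordinates of $x(w_{s+1})-x(w_s)$ sum to $1$ and differ by at most $1$, so this is a unit vector. The coordinates of $x(w_n)-x(w_0)$ sum to $n$ and differ by at most $1$, so they all equal $1$. Thus the $n$ steps serve the $n$ agents one unit each, in some order. In particular $x_i-x_j$ takes both of its possible values along the sequence, and
\[
t_{ij}(v)=x_i(w_0)-x_j(w_0)+
\begin{cases}
1&\text{if $i$ is served before $j$},\\
0&\text{otherwise}.
\end{cases}
\]
A linear order agrees with one or two of the three arcs of a directed triangle, so (T2) holds for $t_{ij}^{ab}=t_{ij}$. Properties (T1) and (T4) hold by definition, and (T3) follows from $x(0)=0$.

Lemma \ref{key} now provides numbers $\lambda_{ij}$. Fix $o\in I$, and put $\theta_o=0$ and $\theta_i=\lambda_{io}$ for $i\ne o$. By \eqref{lam}, $\lambda_{ij}\le\theta_i-\theta_j$ for all $i\ne j$. Apply \eqref{test} with $a=x_i(v)$ and $b=x_j(v)+1$. This gives
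\begin{equation}\label{offset}
\big(x_i(v)-\psi_i(v)-\theta_i\big)-\big(x_j(v)-\psi_j(v)-\theta_j\big)\le1 ,
\end{equation}
which is the required rounding property.

We next bound $\theta$ when $d_p\le n/2$. Number the agents so that $\theta_1\ge\dots\ge\theta_n$, and put $r=\lceil n/2\rceil$. For $T\subseteq I$ with $|T|=r$, the coalition $T\cup(N\setminus B_p)$ is diverse. Let $w_T$ be $m$ times its unanimity game. In $cw_T$, where $c$ is a positive integer, the community receives exactly $c$, its members outside $T$ receive $0$, and $\psi_k=c/r$ for $k\in T$.

Let $T$ consist of the last $r$ agents. Some $k\in T$ has $x_k(w_T)\ge1$, and \eqref{offset} for the pair $(k,1)$ gives $\theta_1-\theta_k\le1/r$. Hence $\theta_1-\theta_{n-r+1}\le1/r$. Now let $T$ consist of the first $r$ agents. Some $k\in T$ has $x_k((r-1)w_T)\le0$, and \eqref{offset} for the pair $(n,k)$ gives $\theta_k-\theta_n\le1/r$. Hence $\theta_r-\theta_n\le1/r$. Since $r\le n-r+1$, we conclude that $\theta_1-\theta_n\le2/r\le4/n$.
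\end{proof}

The vector $\theta$ cannot be omitted. So the two null player axioms, which are interchangeable in Theorem \ref{known}, have different consequences here.

\begin{counterexample}
Take $N=\{1,2,3\}$, one community with quota $1$, and $\theta=(0.3,\,0,\,-0.3)$. Let $f(v)$ be the rounding of $Sh(v)+\theta$ with sum $v(N)$ given by Lemma \ref{priority}(a). This rule satisfies {\bf E} and {\bf FwC1}, and {\bf FD1} is vacuous. If a player is null, then the other two Shapley payoffs are either both integers, in which case $f=Sh$, or both half-integers. In the latter case, round up the one with the smaller index and round down the other. The resulting errors relative to $Sh+\theta$ differ by at most $0.8$, so this vector is $f(v)$. Thus {\bf ND} holds. But in $u_N+u_{\{2,3\}}$ we have $Sh=(1/3,5/6,5/6)$ and $f=(1,1,0)$, which is not a rounding of $Sh$.
\end{counterexample}

Recall that $y$ is in the core of $v$ if $y(N)=v(N)$ and $y(S)\ge v(S)$ for all $S$. \citet[Example 2]{czarnecki} observe that largest remainders can leave the core. Theorem \ref{fixed} turns an example of their kind into an impossibility result.

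\begin{corollary}\label{core}
Fix $N$ with $|N|\ge5$, forming one community with quota $1$. No rule on the positive integer games satisfies {\bf FwC1} and always selects a core vector.
\end{corollary}

\begin{proof}
A core selection satisfies {\bf E} and {\bf ND}, so Theorem \ref{fixed} applies. Let $A$ consist of two players with the largest $\theta_i$, and let $C$ consist of three other players. In an integer core vector of $u_A+u_C$, some $i\in A$ receives $0$ and some $j\in C$ receives $1$. Then $(1-\frac13-\theta_j)-(0-\frac12-\theta_i)\ge\frac76$, contradicting \eqref{offset}.
\end{proof}

\subsection{The proof of Theorem \ref{main1}}

\begin{proof}[Proof of Theorem \ref{main1}]
{\em Existence}: This is Lemma \ref{exist}.

{\em Uniqueness up to ties}: Let $f$ satisfy the axioms on a rich class. As in \citet[Lemma 1]{he}, $f$ satisfies {\bf ND}. Indeed, let $i$ be null, and add another null player to the community of $i$, so that $i$ is out. By {\bf NPOPD} and {\bf E}, player $i$ receives $0$ in the enlarged game. By {\bf NPOPD} again, $i$ receives $0$ in the original game.

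By Theorem \ref{fixed}, the community totals are a rounding of $(v(N)/m)_{k\in M}$. Let $i,j\in B_p$. Add null players to $B_p$ until it has $n\ge\max\{3,2d_p\}$ members. This changes neither $f$ nor $DOw$ for the original players. Theorem \ref{fixed}, applied to the enlarged player set, gives
\[
\big(f_i(v)-DOw_i(v)\big)-\big(f_j(v)-DOw_j(v)\big)\le1+4/n .
\]
Letting $n\to\infty$ proves \eqref{round} within $B_p$.

On the class of all integer games with diversity constraints, {\bf INDC} gives $f(v)=f(v^d)$. It therefore suffices to apply the above to the rich class of all diverse integer games.
\end{proof}

\section{On Theorem \ref{main2}}

Solidarity is much weaker than fairness up to one unit, since it allows one player to gain any amount while the other gains nothing. We first show that with solidarity it is not enough to delete only null players. Call a pair $(i,a)$ with $a\in\Z$ a {\em slot}; it stands for the $a$-th unit of $i$.

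\begin{counterexample}
Take one component. Give slot $(i,a)$ the score $a-Sh_i(v)$ if $a\le0$, and $a+1-Sh_i(v)$ if $a\ge1$. Order the slots by increasing score, breaking ties by a fixed order of the players. Let $f(v)$ be the efficient vector $y$ for which $\{(i,a):a\le y_i\}$ is an initial segment. The relative order of the slots of $i$ and $j$ depends only on $Sh_i-Sh_j$, so {\bf SwC} holds. Slots with score at most $0$ have $a\le\lfloor Sh_i\rfloor$, and slots with $a\le\lceil Sh_i\rceil$ have score below $2$. By efficiency, the segment contains all slots with score at most $0$ and none with score at least $2$. Hence null players receive $0$, and deleting them affects nobody. But in $u_{\{1\}}-u_{\{2,3\}}$ the rule pays $(0,0,0)$, which is not a rounding of $(1,-1/2,-1/2)$.
\end{counterexample}

\subsection{The proof of Theorem \ref{main2}}

In this subsection $\D=V$ is the group of all integer games on $N$. For each agent $i$, choose a player $l_i\in N_i$ and put $\eps_i=u_{\{l_i\}}$. For distinct agents $i,j,k$ we have
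\begin{equation}\label{epsilon}
\eps_i+\eps_j\in K_{ij},\qquad \eps_i\in K_{jk}.
\end{equation}
The following lemma constructs thresholds from ordinal information alone. Its Step 2 is in the spirit of the argument of \cite{roberts} for affine maximizers.

\begin{lemma}\label{ordinal}
Let $|I|\ge3$, let $f$ be normal on $I$, and suppose that for all $v,w\in V$:
\begin{enumerate}
\item[(i)] if $v\equiv_{ij}w$, then $\big(x_i(v)-x_i(w)\big)\big(x_j(v)-x_j(w)\big)\ge0$;
\item[(ii)] every dummy $l$ of $v$ receives $v(\{l\})$;
\item[(iii)] $\sum_{i\in I}\big(x_i(v+u_N)-x_i(v)\big)\in\{0,1\}$.
\end{enumerate}
Then $f$ has thresholds.
\end{lemma}

\begin{proof}
{\bf Step 1.} {\em Each game orders the slots.} Fix $v$ and consider the sequence $x(v+nu_N)$, $n\in\Z$. All agents are symmetric in $u_N$. By (i) and (iii), each step of the sequence is zero or a unit vector. By (N2), the sum of the coordinates is unbounded in both directions.

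We claim that so is every coordinate. Some coordinate $j$ is unbounded above. Suppose that $x_i(v+nu_N)<a$ for all $n$. Take $z\equiv_{ij}v$ from Lemma \ref{exchange}(b), and put $w=z+a(\eps_i+\eps_j)$. Then $w\equiv_{ij}v$, and $x_i(w)=a$ by (ii). For large $n$, passing from $w$ to $v+nu_N$ makes $j$ gain and $i$ lose, contrary to (i). The argument for the other direction is symmetric.

Hence each slot $(i,a)$ has a {\em date}, namely the least $n$ with $x_i(v+nu_N)\ge a$. Different slots have different dates. Let $\prec_v$ be the linear order of the slots by date. For $\alpha=(i,a)$ and $\beta=(j,b)$ with $i\ne j$,
\begin{equation}\label{order}
\alpha\prec_v\beta\iff\text{some } w\equiv_{ij}v\text{ has } x_i(w)\ge a\text{ and } x_j(w)<b .
\end{equation}
For the forward implication, take $w=v+nu_N$ with $n$ the date of $\alpha$. For the converse, note that by (i) the right side cannot hold for both $(\alpha,\beta)$ and $(\beta,\alpha)$.

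So the relative order of $\alpha$ and $\beta$ depends only on the class of $v$ under $\equiv_{ij}$. Applying \eqref{order} and (ii) to the games $c\eps_i+(b-1)(\eps_i+\eps_j)$ and $c\eps_i+b(\eps_i+\eps_j)$, we obtain
\begin{equation}\label{additive}
\alpha\prec_{c\eps_i}\beta\ \text{ if } c>a-b,\qquad \beta\prec_{c\eps_i}\alpha\ \text{ if } c<a-b .
\end{equation}

{\bf Step 2.} {\em If $\alpha\prec_v\beta$, then $\alpha\prec_{v+\eps_i}\beta$.} Let $\gamma$ be a slot of a third agent $k$. By \eqref{additive} for the agents $j,k$, there is a multiple $w$ of $\eps_j$ with $\gamma\prec_w\beta$ and $\beta\prec_{w+\eps_j}\gamma$. By Lemma \ref{exchange}(a), choose $z$ with $z\equiv_{ij}v$ and $z\equiv_{jk}w+\eps_j$. Then $\alpha\prec_z\beta\prec_z\gamma$.

Now put $z'=z-\eps_j$. By \eqref{epsilon}, we have $z'\equiv_{ik}z$, $z'\equiv_{jk}w$ and $z'\equiv_{ij}v+\eps_i$. The first two relations give $\alpha\prec_{z'}\gamma\prec_{z'}\beta$. The third then gives $\alpha\prec_{v+\eps_i}\beta$.

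{\bf Step 3.} {\em The number $\tau_{\alpha\beta}(v)=\min\{c\in\Z:\alpha\prec_{v+c\eps_i}\beta\}$ is well defined.} Choose a third agent $k$ and a game $z\in K_{ik}$ with $z\equiv_{ij}v$. The dates of the slots of $k$ are unbounded below, so one of these slots $\gamma$ satisfies $\gamma\prec_z\beta$. Since $\eps_i\in K_{jk}$, the slot $\gamma$ precedes $\beta$ in every game $z+c\eps_i$. Since $z\in K_{ik}$, \eqref{additive} shows that $\alpha$ precedes $\gamma$ in this game when $c$ is large. Thus $\alpha\prec_{v+c\eps_i}\beta$ for large $c$. In the same way, $\beta$ precedes $\alpha$ in $v+c\eps_j\equiv_{ij}v-c\eps_i$ for large $c$. This proves the claim, and Step 2 gives
\begin{equation}\label{tau}
\alpha\prec_{v+c\eps_i}\beta\iff c\ge\tau_{\alpha\beta}(v).
\end{equation}

{\bf Step 4.} Put $t_{ij}^{ab}=a-b+1-\tau_{\alpha\beta}$. Property (T1) follows from Step 1. By \eqref{additive}, $\tau_{\alpha\beta}(0)\ge a-b$, which is (T3). If $x_i(v)\ge a$ and $x_j(v)<b$, then $\tau_{\alpha\beta}(v)\le0$ by \eqref{order}, which is (T4).

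It remains to verify (T2). From \eqref{tau} and $v+c\eps_j\equiv_{ij}v-c\eps_i$ we get $\tau_{\beta\alpha}=1-\tau_{\alpha\beta}$. Hence $t_{ij}^{ab}+t_{ji}^{ba}=1$. Let $\gamma=(k,c)$ be a slot of a third agent, evaluate all the $\tau$'s at $v$, and put
\[
w=v+(\tau_{\alpha\beta}+\tau_{\beta\gamma})\eps_i+\tau_{\beta\gamma}\eps_j .
\]
Then $w\equiv_{ij}v+\tau_{\alpha\beta}\eps_i$ and $w\equiv_{jk}v+\tau_{\beta\gamma}\eps_j$, so $\alpha\prec_w\beta\prec_w\gamma$. Since $w\equiv_{ik}v+(\tau_{\alpha\beta}+\tau_{\beta\gamma})\eps_i$, it follows that $\tau_{\alpha\gamma}\le\tau_{\alpha\beta}+\tau_{\beta\gamma}$. Equivalently, $t_{ij}^{ab}+t_{jk}^{bc}+t_{ki}^{ca}\le2$. The same bound for the reversed triangle shows that this sum is at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
{\em Existence}: This is Lemma \ref{exist}.

{\em Uniqueness up to ties}: Let $f$ satisfy the four axioms. By {\bf E} and {\bf DPO}, every dummy $l$ receives $v(\{l\})$. So (N1) and condition (ii) of Lemma \ref{ordinal} hold on every layer. Condition (i) is {\bf SbC} or {\bf SwC}. We treat the two kinds of layers in turn.

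{\bf Case 1.} $I=M$. Here (N2) and (iii) follow from {\bf E}. Fix a game $v$, distinct agents $i,j$ and an integer $r\ge2$. Add a set $H$ of $2r-1$ null players, each forming a new component. This changes neither $x$ nor $\psi$ for the original agents. By Lemmas \ref{ordinal} and \ref{key}, the enlarged layer has numbers $\lambda$ satisfying \eqref{lam} and \eqref{test}. Put $a=x_i(v)$ and $b=x_j(v)+1$.

Let $T\subseteq H$ with $|T|=r$. In the game $b\eps_j+(r-1)u_T$, all players outside $T$ are dummies. So $x_j=\psi_j=b$, and the members of $T$ share $r-1$ units. Some $k\in T$ therefore has $x_k<1$, while $\psi_k=1-1/r$. By \eqref{test},
\begin{equation}\label{help1}
\lambda_{jk}^{b1}\ge-1/r .
\end{equation}
Similarly, in the game $(a-1)\eps_i+u_T$ we have $x_i=\psi_i=a-1$, and some $k\in T$ has $x_k\ge1$, while $\psi_k=1/r$. By \eqref{test},
\begin{equation}\label{help2}
\lambda_{ki}^{1a}\ge-1/r .
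\end{equation}
As $T$ is arbitrary, each of \eqref{help1} and \eqref{help2} fails for at most $r-1$ members of $H$. Hence some $k\in H$ satisfies both. By \eqref{lam}, we get $\lambda_{ji}^{ba}\ge-2/r$, and then $\lambda_{ij}^{ab}\le2/r$. Applying \eqref{test} to $v$ gives
\[
\big(x_i(v)-\psi_i(v)\big)-\big(x_j(v)-\psi_j(v)\big)\le1+2/r .
\]
Letting $r\to\infty$ shows that $x(v)$ is a rounding of $\psi(v)$.

{\bf Case 2.} $I=B_p$. Case 1 and Lemma \ref{priority}(c) give (N2), for every player set and coalition structure. When $u_N$ is added to a game, the changes of the component totals sum to $1$, and by {\bf SbC} no two have opposite signs. They therefore form a unit vector, which gives (iii). Now repeat the argument of Case 1, this time placing the $2r-1$ null players in $B_p$. For $T\subseteq H$ with $|T|=r$, we again have $\psi_k(u_T)=1/r$ for all $k\in T$, so every step remains valid. Thus $f(v)|_{B_p}$ is a rounding of $Ow(v)|_{B_p}$.

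Together with {\bf E}, the two cases show that $f(v)$ is a two-stage rounding of $Ow(v)$.
\end{proof}

Finally, suppose that there is only one component. Then (N2) and (iii) follow directly from {\bf E}, and the argument of Case 2 uses only games with one component. This gives a characterization of the rounded Shapley value by three axioms.

\begin{corollary}
Consider all integer TU-games with players from the infinite set $U$. Suppose that a rule satisfies efficiency and dummy player out, and that adding a game in which two players are symmetric never makes one of them gain while the other loses. Then in every game the rule pays each player the Shapley value rounded down, and gives the spare units to players with the largest fractional parts. Conversely, the rule of this form that breaks ties by any fixed order of $U$ satisfies the three axioms.
\end{corollary}

\end{document}
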